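\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Unlimited Sampling with Unknown Fold Heights:\\ Sample-Optimal, Polynomial-Time Recovery of Finite-Dimensional Signals with Generic Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-ideal modulo converter subtracts from its input a step function with unknown jumps. The Fourier-Prony method removes this function at a cost of two samples per fold, so its sampling rate grows with the dynamic range. We reduce the cost to two samples per fold \emph{height}. If the heights are integer combinations of $R$ unknown real numbers, then $n+2R+1$ samples determine a signal with $n$ degrees of freedom, whatever the number and the instants of the folds, and a deterministic polynomial-time algorithm recovers it. We prove this for finite cardinal series on almost every uniform grid, and for trigonometric polynomials, up to a constant, on designed grids that can be arbitrarily close to uniform. No smaller sampling set suffices. For trigonometric polynomials of degree $P$ on a uniform grid whose step is drawn at random after the heights are fixed, $2(P+R)+S+3$ samples suffice with high probability, even if $S$ further folds have arbitrary heights. The algorithm uses lattice reduction to turn the numerical samples into a decoding problem for a rank-metric code over a function field. It tolerates bounded noise but requires high precision: the number of bits per sample is polynomial in the number of samples and linear in the bit length of the integer coefficients.
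\end{abstract}

\section*{Frequently Used Symbols}
\begin{center}
\begin{tabular}{ll}
Symbol & Definition\\
$K$, $\sigma$ & Number of samples and bound on the noise.\\
$n$ & Dimension of the signal space, not counting constants.\\
$\gamma$, $r$, $y$ & Signal samples, residue, and measured samples.\\
$M$ & Number of folds.\\
$R$, $A$ & Number of basic fold heights and bound on their multiplicities.\\
$\F$, $\F_0$ & A field of rational functions and its subfield of constants.\\
$\xi$ & Evaluation point, determined by the sampling clock.\\
$\partial$ & Difference operator or derivative on $\F$.
\end{tabular}
\end{center}

\section{Introduction}

A modulo analog-to-digital converter (ADC) avoids saturation by folding its input each time the input reaches a threshold $\lambda$. The unlimited sampling theorem of Bhandari, Krahmer and Raskar \cite{BKR} states that the folds can be undone at a sampling rate that depends on the bandwidth alone. Its proof needs every fold to have the same known height $2\lambda$. Circuits depart from this assumption, and two kinds of guarantee have resulted.
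\begin{itemize}
\item With ideal folds, the sampling rate is independent of the amplitude, but the converter must be known exactly.
\item With arbitrary folds \cite{BKP}, the heights need not be known, but the sampling rate grows with the amplitude.
\end{itemize}
For finite-dimensional signals and sufficiently precise samples, we show that both situations are governed by one quantity, the rank of the fold heights over the rational numbers.

\subsection{Overview of Fourier-Prony Recovery}

Bhandari, Krahmer and Poskitt \cite{BKP} built a prototype ADC and observed late folds, spurious jumps and inaccurate thresholds. They modeled the output as the input minus an arbitrary step function, called the residue, and proved the following.

\begin{theorem}[Fourier-Prony Recovery \cite{BKP}]\label{thm:FP}
Let a trigonometric polynomial of degree $P$ be folded at most $M$ times, with arbitrary heights. Then $K\ge 2(P+M+1)$ equispaced samples over one period suffice to recover it up to a constant.
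\end{theorem}

\noindent{\bf Why does the amplitude matter?} After one finite difference, the residue is a train of $M$ spikes. Prony's method fits a position and a height to each spike from the out-of-band Fourier coefficients. A sinusoid of degree $P$ and amplitude $\rho\lambda$ folds about $2\rho P$ times per period, so the oversampling factor is proportional to $\rho$. This is so even when all the spikes have the same height.

\subsection{Related Work}

For ideal folds with known threshold, finite-energy signals are identifiable at every rate above the Nyquist rate \cite{BK,RO}. The periodic case is characterized in \cite{Zhang}. Romero and Shafkulovska \cite{RS} show that inversion on uniform grids is unstable in general and stable under an energy bound. Yan \emph{et al.} \cite{Yan} lower the oversampling needed by higher order differences. For non-ideal folds, the hysteresis methods \cite{FKB,BJ} and the sparse fitting method \cite{GB} locate the folds individually. The method of \cite{AME} allows general non-linearities and relies on the unfolded tails of a decaying signal. We know of no published polynomial-time method for a finite record that handles several unknown heights with a number of samples independent of the number of folds.

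Theorem~\ref{thm:FP} is an instance of Wolf's error correction in the Hamming metric \cite{Wolf}. We use the rank metric of Delsarte, Gabidulin and Roth \cite{Del,Gab,Roth}. Gabidulin codes have been defined in characteristic zero \cite{ALR} and with derivations \cite{BU}, and applied to low-rank matrix recovery \cite{MPB}. Lemma~\ref{lem:growth} below is the standard fact behind these codes, and Lemma~\ref{lem:fold} adapts the technique of Loidreau and Overbeck \cite{LO}. Such decoders apply a field automorphism or a derivation to the received word. That cannot be done to measured real numbers, and this is the obstacle we have to overcome.

Our tool for it is lattice reduction \cite{LLL}, used to find integer relations as in \cite{HJLS,NS,GKZ}. The idea of replacing real data by exact data that obey the same short relations is borrowed from Frank and Tardos \cite{FT}.

\subsection{Motivation and Contributions}

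Two observations motivate this work.
\begin{enumerate}
\item {\bf Non-Ideal Heights Repeat.} If the upward and downward resets of a circuit are mismatched, every fold is non-ideal, yet only two heights occur. If the residue comes from a digital-to-analog converter, it takes only as many values as that converter has levels.
\item {\bf Hybrid Recovery.} The authors of \cite{BKP} ask for a method that spends spectral estimation only on the non-ideal folds. They also list the unknown number of folds and the effect of noise as open issues.
\end{enumerate}
Both lead to residues of the form
\begin{equation}\label{eq:res}
r=h_0\one+\sum_{i=1}^R h_i m_i,\qquad h_i\in\mathbb R,\quad m_i\in\Z^K,\quad \|m_i\|_\infty\le A.
\end{equation}
The heights $h_i$ and the count vectors $m_i$ are all unknown. We denote this class by $\mathcal R(R,A)$, with $A\ge2$ an integer. A residue belongs to it for some $A$ exactly when its jumps span a space of dimension at most $R$ over $\Q$. Table~\ref{tab:conv} lists examples. In each of them $A=\max(M,2)$ is admissible, and the folding instants are arbitrary.

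\begin{table}[h]
\centering
\caption{Converters and the Number of Samples Used in Theorem~\ref{thm:main}}\label{tab:conv}
\begin{tabular}{lll}
\toprule
Converter & $R$ & Samples\\
\midrule
Ideal folds, unknown threshold & $1$ & $n+3$\\
Unknown, unequal upward and downward folds & $2$ & $n+5$\\
Unknown threshold and $S$ arbitrary folds & $S+1$ & $n+2S+3$\\
Residue with $L$ unknown levels & $L-1$ & $n+2L-1$\\
$M$ arbitrary folds & $M$ & $n+2M+1$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Contributions:}
\begin{enumerate}
\item Theorem~\ref{thm:main} recovers every signal, under every residue in $\mathcal R(R,A)$, from $K\ge n+2R+1$ samples. It covers cardinal series with $n$ terms on almost every uniform grid. It also covers trigonometric polynomials of degree $P=n/2$, up to a constant, on designed grids arbitrarily close to uniform. With noise of size $\sigma$, the error is at most $A^{CK^c}\sigma$, where $c$ is absolute and $C$ depends on the clock. The running time is polynomial in $K$, $\log A$ and $\log(1/\sigma)$.
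\item Theorem~\ref{thm:unif} treats trigonometric polynomials on an exactly uniform grid whose step is drawn at random after the heights are fixed. With high probability, $2(P+R)+S+3$ samples suffice when $S$ arbitrary folds are added to \eqref{eq:res}, with error and time bounds of the same form. The case $R=1$ is a hybrid method that needs no knowledge of $\lambda$.
\item Theorem~\ref{thm:lower} shows that the count $n+2R+1$ is optimal among all sampling sets, and that every method amplifies noise by at least $(2A+1)^R$ on $\mathcal R(R,A)$.
\end{enumerate}
For the sinusoid above and a converter with about $\rho$ unknown levels, the number of samples drops from about $2P+4\rho P$ to about $2P+2\rho$. The price is precision. The exponent $c$ in our proof is large, and the results do not give a method for $8$-bit data.

\medskip
\noindent{\bf Notation.} Vectors are indexed by $k=0,\dots,K-1$, and $\one$ is the vector of ones. We write $w\cdot u=\sum_k w[k]u[k]$, without conjugation, and $U^\perp$ for the annihilator of $U$ under this pairing. The norm $\|p\|$ of a polynomial, or of a vector of polynomials, is the sum of the moduli of all its coefficients. Degree means total degree. Finally, $\jmath^2=-1$ and $\sinc t=\sin(\pi t)/(\pi t)$.

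\section{Rank Domain Reconstruction Approach}\label{sec:main}

\noindent{\bf Measurement Model.} For a real signal $g$ we observe
\begin{equation}\label{eq:data}
y=\gamma-r+\eta,\qquad \gamma[k]=g(t_k),\qquad \|\eta\|_\infty\le\sigma.
\end{equation}
The output range is normalized so that $\|y\|_\infty\le1$. The bound $\sigma\in(0,1)$ is rational and known. Algorithms access the samples and the clock parameters through their binary digits.

\medskip
\noindent{\bf Signal Models.} We consider two models. Each has a pair of real parameters, which we call the \emph{clock}.

\emph{Model C (cardinal series).} With time measured in Nyquist intervals,
\[
g(t)=\sum_{i=1}^n g(i)\sinc(t-i),\qquad t_k=s+kT.
\]
The clock is $(s,T)$, with $T>0$.

\emph{Model P (periodic signals).} As in \cite{BKP}, $g(t)=\sum_{|p|\le P}\widehat g_p e^{\jmath p\omega_0t}$ with $\omega_0=2\pi/\tau$. We put $n=2P$. The clock is $(a,b)$, with $b>0$, and the instants $t_k\in(0,\tau)$ solve
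\begin{equation}\label{eq:grid}
a+b\cot(\omega_0t_k/2)=\kappa_k.
\end{equation}
Here the $\kappa_k$ are any distinct rational numbers. We enlarge $A$, if necessary, so that it bounds their numerators and denominators.

For a fixed clock, the grids \eqref{eq:grid} approximate every sampling pattern in $(0,\tau)$. Since $|dt/d\kappa|\le\tau/(\pi b)$, rationals with numerators and denominators of size $O(K^2/\epsilon)$ place each $t_k$ within $\epsilon\tau/K$ of $(k+\frac12)\tau/K$.

\subsection{Samples as Rational Functions}

We first express the sampled basis functions as rational functions of a few variables. Let $X=(X_1,\dots,X_4)$ in Model C and $X=(X_1,X_2)$ in Model P. Put $\F=\Q(X)$, and let $\F_0$ consist of the functions that do not depend on $X_1$. Vectors in $\F_0^K$ are called \emph{constant}. Spans are taken over $\F$.

In Model C, set $\xi=(s,T,e^{\jmath\pi s},e^{\jmath\pi T})$, $d=n$, $W=\spn\{\one\}$, and
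\[
v_i[k]=\frac{X_3X_4^k-X_3^{-1}X_4^{-k}}{X_1+kX_2-i},\qquad i\ge1.
\]
Then $\gamma=\sum_{i\le d}c_iv_i(\xi)$ with $c_i=(-1)^ig(i)/(2\pi\jmath)$. Let $\theta$ substitute $X_1-1$ for $X_1$, and put $\partial f=\theta f-f$. Thus $\partial v_i=v_{i+1}-v_i$.

In Model P, set $\xi=(a+\jmath b,a-\jmath b)$, $d=P$, and
\[
v_i[k]=(\kappa_k-X_1)^{-i},\qquad i\ge1.
\]
Let $W$ be generated by the vectors $((\kappa_k-X_2)^{-i})_k$ for $0\le i\le P$. Equation \eqref{eq:grid} gives $e^{\jmath\omega_0t_k}=(\kappa_k-\xi_2)/(\kappa_k-\xi_1)$, and hence $(\kappa_k-\xi_1)^{-1}=(e^{\jmath\omega_0t_k}-1)/(2\jmath b)$. Define coefficients $c_i$ by
\begin{equation}\label{eq:synth}
g(t)=c_0+2\operatorname{Re}\sum_{i=1}^Pc_i\Big(\frac{e^{\jmath\omega_0t}-1}{2\jmath b}\Big)^i.
\end{equation}
Let $\theta$ be the identity and $\partial=\partial/\partial X_1$. Thus $\partial v_i=i\,v_{i+1}$.

Write $V_i=\spn\{v_1,\dots,v_i\}$ and $V_0=\{0\}$. Both models have the following properties.
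\begin{enumerate}
\item[(F1)] The vector $\gamma-\sum_{i=1}^dc_iv_i(\xi)$ is a linear combination of the generators of $W$ evaluated at $\xi$. These generators are constant, $\one\in W$, and $d+\dim W\le n+1$.
\item[(F2)] The map $\partial$ is additive, its kernel is $\F_0$, and $\partial(fu)=\theta(f)\,\partial u+(\partial f)u$. Moreover $\partial V_i\subseteq V_{i+1}$.
\item[(F3)] The entries of $v_1$ are linearly independent over $\F_0$.
\end{enumerate}
Property (F3) holds because, as functions of $X_1$, the entries have distinct simple poles.

Call a subspace $U\subseteq\F^K$ \emph{stable} if $\partial U\subseteq U$. The count vectors $m_i$ span a stable subspace. The next lemma says that the signal space has the opposite behavior.

\begin{lemma}\label{lem:growth}
A subspace is stable if and only if it has a basis of constant vectors. If $U$ is stable, then
\[
\dim(U+V_i)=\min\{K,\ \dim U+i\}\qquad\text{for all } i\ge0.
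\]
\end{lemma}

\begin{proof}
A span of constant vectors is stable by (F2). Conversely, let $u$ belong to the reduced echelon basis of a stable subspace. Then $\partial u$ lies in the subspace and vanishes at all pivot positions, so $\partial u=0$.

Suppose that $U+V_{i+1}=U+V_i$. This space is then stable and contains $v_1$. If it were a proper subspace, its constant basis would be annihilated by a nonzero constant vector, contrary to (F3). So the dimension grows by one at each step until it reaches $K$.
\end{proof}

\subsection{Passing Between Functions and Numbers}

We will compute in $\F$ and then evaluate at $\xi$, so we need to know that denominators are not too small. We use Nazarov's form of Tur\'an's lemma \cite{Naz}. It states that if $f$ is a linear combination of $L$ functions $e^{\jmath\omega x}$ with real frequencies, and $E$ is a subset of positive measure of a bounded interval $I'$, then
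\begin{equation}\label{eq:naz}
\sup_{I'}|f|\le\big(C_0|I'|/|E|\big)^{L-1}\sup_E|f|,
\end{equation}
where $C_0$ is absolute.

\begin{lemma}\label{lem:small}
(i) For every bounded interval $I$ there is a constant $C_I$ with the following property. If $q(x)=\sum_{i,l=0}^Dq_{il}\,x^ie^{\jmath\pi lx}$ and $0<\nu\le\frac12$, then
\[
|q(x)|\ge\nu^{C_I(D+1)^3}\max_{i,l}|q_{il}|
\]
for all $x\in I$ outside a set of measure at most $\nu$.

(ii) In either model, for almost every clock there is a constant $C$ such that
\begin{equation}\label{eq:dioph}
|p(\xi)|\ge(2\|p\|)^{-C(1+\deg p)^7}\qquad\text{for all nonzero }p\in\Z[X].
\end{equation}
\end{lemma}

\begin{proof}
(i) Replace $x^i$ by $((e^{\jmath\epsilon x}-1)/(\jmath\epsilon))^i$ and let $\epsilon\to0$. This shows that \eqref{eq:naz} holds for $q$ with $L=(D+1)^2$. Let $I'$ be the smallest interval containing $I$ and $[0,2D+2]$.

For $x_0\in[0,2]$, the polynomial $x\mapsto\sum_ix^i\sum_lq_{il}e^{\jmath\pi lx_0}$ agrees with $q$ at $x_0,x_0+2,\dots,x_0+2D$. By Lagrange's formula its coefficients have modulus at most $(2D+3)^{D+1}\sup_{I'}|q|$. Averaging against $e^{-\jmath\pi lx_0}$ gives the same bound for $|q_{il}|$. Hence every $E\subseteq I$ with $|E|>\nu$ satisfies
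\[
\max|q_{il}|\le(2D+3)^{D+1}\big(C_0|I'|/\nu\big)^{(D+1)^2-1}\sup_E|q|.
\]
For large $C_I$, the factor on the right is less than $\nu^{-C_I(D+1)^3}$. The exceptional set therefore cannot have measure greater than $\nu$.

(ii) Restrict the clock to a square $I\times I$, and let $p$ have degree $D$. As a function of the clock, $p(\xi)$ has the form in (i) in each variable. Its coefficients are Gaussian integers, not all zero. Apply (i) in one variable and then in the other. By Fubini's theorem, $|p(\xi)|\ge\nu^{2C_I(D+1)^3}$ outside a set of measure $2|I|\nu$. In particular, $p(\xi)\ne0$ almost everywhere.

At most $(2H+1)^{(D+1)^4}$ polynomials have degree $D$ and norm $H$. For these take $\nu=(2H+1)^{-3(D+1)^4}$. The exceptional measures are then summable. By the Borel-Cantelli lemma, almost every clock is exceptional for only finitely many $p$, and these are accommodated by enlarging $C$.
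\end{proof}

For the rest of this section we fix a clock satisfying \eqref{eq:dioph}. The letter $c$ denotes absolute constants, and $C$ denotes constants that depend only on the clock. Their values may increase from one step to the next, and the argument has a fixed number of steps.

An integer polynomial is \emph{tame} if it has degree at most $K^c$ and norm at most $A^{CK^c}$. A quotient of tame polynomials, or a vector of such quotients, is also called tame. We write $x\preceq x'$ for $|x|\le A^{CK^c}x'$.

\begin{lemma}\label{lem:tame}
(i) Consider a linear system over $\F$ with tame entries and at most $K^c$ equations and unknowns. In time polynomial in $K$ and $\log A$, one can compute a basis of its kernel made of tame polynomial vectors, and a tame solution if the system is consistent.

(ii) Every tame $f\in\F$ is defined at $\xi$, and $f(\xi)\preceq1$.
\end{lemma}

\begin{proof}
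The norm is submultiplicative, so clearing denominators leaves tame polynomial entries. If these have degree at most $D$ and norm at most $H$, a minor of order $l$ has degree at most $lD$ and norm at most $l!\,H^l$. Cramer's rule thus gives tame kernel vectors and solutions. They can be found by fraction-free elimination \cite{Bar}, whose intermediate entries are minors. A tame polynomial in at most four variables has at most $K^c$ coefficients, each of at most $CK^c\log A$ bits, so the time is polynomial.

For (ii), bound the numerator term by term and the denominator by \eqref{eq:dioph}.
\end{proof}

\subsection{Recovery Approach}

Assume that $K\ge n+2R+1$ and $R\ge1$. Put
\[
N=\spn\{m_1,\dots,m_R\},\qquad Y^\star=V_d+W+N.
\]
If $N$ were known, a linear filter would remove the residue. Lemma~\ref{lem:growth} suggests that $\partial$ can tell $N$ from $V_d$, but $\partial$ cannot act on the numbers $y[k]$.

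Our first step replaces $y$ by a subspace $Y\subseteq\F^K$, on which $\partial$ does act. We collect approximate relations satisfied by $y$, in a way that is certain to capture all the true ones. We never have to decide which relations are true, because false ones only make $Y$ smaller. This is why no assumption is needed on the signal or on the heights.

\begin{lemma}\label{lem:lattice}
From $y$, $\xi$, $A$ and $\sigma$ one can compute, in time polynomial in $K$, $\log A$ and $\log(1/\sigma)$, a tame polynomial basis of a subspace $Y\subseteq\F^K$ such that
\begin{enumerate}
\item[(a)] $Y\subseteq Y^\star$;
\item[(b)] $w(\xi)\cdot y\preceq\sigma$ for every tame $w\in Y^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $Y^\star$ has at most $K$ generators. Their entries are quotients of integer polynomials of degree at most $K^2$ and norm at most $A^K$. After the denominators of each generator are cleared, these bounds become $K^3$ and $A^{K^2}$. By Cramer's rule, $(Y^\star)^\perp$ has a basis of integer polynomial vectors $w$ with
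\[
\deg w\le D:=K^4,\qquad \|w\|\le K\cdot K!\,A^{K^3}\le H:=A^{K^4}.
\]
Call these the true relations. By (F1) and \eqref{eq:res}, $\gamma-r$ is a combination of the generators of $Y^\star$ evaluated at $\xi$. Each true relation therefore satisfies
\[
|w(\xi)\cdot y|=|w(\xi)\cdot\eta|\le BH\sigma.
\]
Here $B=B_0^D$, and $B_0$ is a fixed integer with $B_0\ge\max(1,\|\xi\|_\infty)$.

Let $J\le K(D+1)^4$ be the number of pairs $(k,\mu)$ in which $X^\mu$ is a monomial of degree at most $D$. Identify an integer polynomial vector of degree at most $D$ with its coefficients $(w_{k\mu})\in\Z^J$. Compute Gaussian integers $x_{k\mu}$ with $|x_{k\mu}-\xi^\mu y[k]/\sigma|\le1$, and put $\Phi(w)=\sum w_{k\mu}x_{k\mu}$. Then
\begin{equation}\label{eq:round}
|\Phi(w)-w(\xi)\cdot y/\sigma|\le\|w\|.
\end{equation}
Consider the lattice
\begin{equation}\label{eq:lattice}
\big\{(w,\operatorname{Re}\Phi(w),\operatorname{Im}\Phi(w)):w\in\Z^J\big\}\subseteq\Z^{J+2}.
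\end{equation}
Each true relation gives a lattice vector of Euclidean length at most $3BH$.

The algorithm of \cite{LLL} finds, in polynomial time, a basis $b_1,\dots,b_J$ whose Gram-Schmidt vectors satisfy $\|b_l\|_2\le2^{(i-1)/2}\|b_i^*\|_2$ for $l\le i$. Retain the basis vectors of length at most $3\cdot2^JBH$, and let $w_1,w_2,\dots$ be the corresponding polynomial vectors. They are tame, and $w_l(\xi)\cdot y\preceq\sigma$ by \eqref{eq:round}. Let $Y$ be their common kernel, computed by Lemma~\ref{lem:tame}.

Expand the lattice vector of a true relation in the reduced basis, and let $b_i$ be the last vector that occurs. Its coefficient is a nonzero integer, so $\|b_i^*\|_2\le3BH$. Hence $b_1,\dots,b_i$ were all retained. Every true relation is thus a combination of the $w_l$, which proves (a).

If $w\in Y^\perp$ is tame, Lemma~\ref{lem:tame} gives $w=\sum_lf_lw_l$ with $f_l(\xi)\preceq1$. Evaluating at $\xi$ proves (b).
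\end{proof}

The second step finds the part of $N$ that is present in $Y$. Let $u_1,u_2,\dots$ be the computed basis of $Y$, and define
\begin{equation}\label{eq:Z}
Z=V_{d+R-1}+W+\spn\{\partial^iu_l:\ 0\le i<R,\ \text{all } l\},\qquad U=\spn(Z\cap\F_0^K).
\end{equation}
The generators of $Z$ are tame, because up to $K$ derivatives or unit shifts preserve the tameness of a polynomial.

To compute $U$, take a tame polynomial basis of $Z^\perp$ and expand each of its vectors as
\begin{equation}\label{eq:expand}
z=\sum_lX_1^l\,z_l,\qquad z_l\in\F_0^K.
\end{equation}
A constant vector lies in $Z$ exactly when all the $z_l$ annihilate it. Since the $z_l$ are constant, their common kernel has a constant basis, and so it equals $U$. Lemma~\ref{lem:tame} gives a tame basis of $U$ in polynomial time.

\begin{lemma}\label{lem:fold}
We have $W\subseteq U\subseteq W+N$ and $Y\subseteq V_d+U$.
\end{lemma}

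\begin{proof}
By Lemma~\ref{lem:lattice}(a), write $u_l=f_l+r_l$ with $f_l\in V_d$ and $r_l\in W+N$. Put
\[
U_i=W+\spn\{\partial^{i'}r_l:\ 0\le i'\le i,\ \text{all } l\}.
\]
Since $W+N$ is stable, $W\subseteq U_0\subseteq U_1\subseteq\dots\subseteq W+N$. By (F2), $\partial U_i\subseteq U_{i+1}$. So if $U_i=U_{i+1}$, then $U_i$ is stable and the chain stops growing.

If $U_0=W$, all the $U_i$ equal $W$. Otherwise $U_0$ has codimension at most $R-1$ in $W+N$, and the chain grows at most $R-1$ times. In both cases $U'=U_{R-1}$ is stable. Clearly $W\subseteq U'\subseteq W+N$ and $Y\subseteq V_d+U'$. It remains to show that $U=U'$.

For $i<R$ we have $\partial^if_l\in V_{d+R-1}$, so $Z=V_{d+R-1}+U'$. Consequently
\begin{equation}\label{eq:count}
\dim Z\le d+R-1+\dim U'\le d+\dim W+2R-1\le n+2R<K.
\end{equation}
The space $U'$ has a constant basis and lies in $Z$, so $U'\subseteq U\subseteq Z$. Hence also $Z=V_{d+R-1}+U$. Since $\dim Z<K$, Lemma~\ref{lem:growth} gives $\dim Z=d+R-1+\dim U$. Comparison with \eqref{eq:count} yields $\dim U\le\dim U'$, and therefore $U=U'$.
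\end{proof}

The last step is linear. Since $d+\dim(W+N)\le K$, Lemma~\ref{lem:growth} shows that $v_1,\dots,v_d$ are independent modulo $W+N$, and hence modulo $U$. We can therefore compute tame vectors $\ell_1,\dots,\ell_d$ with
\begin{equation}\label{eq:filter}
\ell_i\in U^\perp,\qquad \ell_i\cdot v_{i'}=\delta_{ii'}\quad(1\le i'\le d),
\end{equation}
and estimate $c_i$ by $\widetilde c_i=\ell_i(\xi)\cdot y$. The three steps form Algorithm 1 below, and they give our main result.

\begin{theorem}[Rank Domain Reconstruction]\label{thm:main}
There is an absolute constant $c$ such that, in Model C and in Model P, almost every clock admits a constant $C$ with the following property. Let $n,R\ge1$, $A\ge2$ and
\[
K\ge n+2R+1.
\]
For every signal $g$ of the model, every $r\in\mathcal R(R,A)$ and all data \eqref{eq:data}, Algorithm 1 returns $\widetilde g$ with
\[
\sup_t|\widetilde g(t)-g(t)|\le A^{CK^c}\sigma,
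\]
up to an additive constant in Model P. The algorithm is deterministic and runs in time polynomial in $K$, $\log A$ and $\log(1/\sigma)$.

In particular, noiseless samples determine $g$ (up to a constant in Model P) among all explanations whose jumps have rank at most $R$ over $\Q$.
\end{theorem}

\begin{proof}
Let $\ell_i^\star$ be tame solutions of \eqref{eq:filter} with $W+N$ in place of $U$. They exist by the independence just noted, and they are used only in the analysis. By (F1) and \eqref{eq:res},
\[
\ell_i^\star(\xi)\cdot y-c_i=\ell_i^\star(\xi)\cdot\eta\preceq\sigma.
\]
By Lemma~\ref{lem:fold}, the tame vector $\ell_i-\ell_i^\star$ annihilates $V_d+U$, which contains $Y$. Lemma~\ref{lem:lattice}(b) then gives $(\ell_i-\ell_i^\star)(\xi)\cdot y\preceq\sigma$. Hence $\widetilde c_i-c_i\preceq\sigma$.

Passing from the coefficients to the signal multiplies the error by at most $2\pi n$ in Model C. In Model P, by \eqref{eq:synth}, the factor is at most $2P\max(1,b^{-P})$. Both factors are $\preceq1$.

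The time bounds were established above, except for the final evaluation. By \eqref{eq:dioph}, polynomially many digits of $\xi$ and $y$ suffice to compute $\widetilde c_i$ to within $\sigma$. For the last assertion, take an $A$ that is valid for two explanations of the same samples, and let $\sigma\to0$.
\end{proof}

\noindent{\bf Reconstruction with an Explicit Clock.} In Model P, a suitable clock can be written down for each $K$ and $A$. When $\|\xi\|_\infty\le2$, the proof needs a lower bound on $|p(\xi)|$ only for polynomials of degree at most $D_1=K^{c_1}$ and norm at most $H_1=A^{K^{c_1}}$, where $c_1$ is an absolute integer. Put
\[
\epsilon=(2\cdot3^{D_1}H_1)^{-1},\qquad a=\epsilon,\qquad b=1+\epsilon^{D_1+1}.
\]
Distinct monomials of degree at most $D_1$ in $a$ and $b-1$ give distinct powers of $\epsilon$. So $p(\xi)$ is a nonzero polynomial in $\epsilon$ with Gaussian integer coefficients and norm at most $3^{D_1}H_1$. Its lowest term dominates, and $|p(\xi)|\ge\frac12\epsilon^{D_1(D_1+1)}\ge A^{-K^c}$, as required.

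\subsection{Summary of Recovery Algorithm}

\noindent{\bf Algorithm 1} (Rank Domain Recovery).

\noindent{\bf Input:} $y$, the sampling grid, $n$, $R$, $A$ and $\sigma$.
\begin{enumerate}
\item Reduce the lattice \eqref{eq:lattice} and retain the basis vectors of length at most $3\cdot2^JBH$.
\item Read them as polynomial vectors and compute their common kernel $Y$.
\item Apply $\partial$ up to $R-1$ times to a basis of $Y$, and form $Z$ as in \eqref{eq:Z}.
\item Compute $U$ from the expansions \eqref{eq:expand}.
\item Solve \eqref{eq:filter}, evaluate $\widetilde c_i=\ell_i(\xi)\cdot y$, and synthesize $\widetilde g$, taking real parts.
\end{enumerate}

Neither the number of folds nor the rank has to be estimated, since one may always take $R=\lfloor(K-n-1)/2\rfloor$. A crude bound $A$ is enough, because it enters the running time through its logarithm. Accuracy $\epsilon$ is reached with $\log_2(1/\epsilon)+CK^c\log_2A$ bits per sample. Timing errors count toward $\eta$, so the clock must be correspondingly precise.

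\section{Periodic Signals on a Uniform Grid}\label{sec:unif}

For periodic signals, Theorem~\ref{thm:main} cannot hold on an exactly uniform grid. A cosine centered at the middle of the record takes at most $\lceil K/2\rceil$ values on the grid. If $K\le4R$, its samples are therefore a difference of two residues in $\mathcal R(R,2)$, and it cannot be told from the zero signal. For $R>P$ this includes $K=2P+2R+1$.

The heights in this example are tuned to the grid. We now show that uniform sampling succeeds when the heights are fixed first. We also allow $S$ isolated folds of arbitrary heights:
\begin{equation}\label{eq:hybrid}
r=h_0\one+\sum_{i=1}^Rh_im_i+\sum_{i=1}^Se_i\,\chi_{k_i},\qquad m_i\in\Z^K,\quad\|m_i\|_\infty\le A,\quad k_i\in\{0,\dots,K\}.
\end{equation}
Here $\chi_l[k]$ equals $1$ for $k\ge l$ and $0$ otherwise.

In this section $t_k=kT$, there is a single variable $X=X_1$, and $\F_0=\Q$. We set
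\[
\xi=e^{\jmath\omega_0T},\qquad v_p[k]=X^{pk},\qquad V=\spn\{v_p:0<|p|\le P\},\qquad W=\spn\{\one\}.
\]
Let $N$ be spanned by the $m_i$ and the $\chi_{k_i}$, and put $Y^\star=V+W+N$. The following takes the place of Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:unif}
Let $K\ge2(P+R)+S+3$ and $u\in\Q^K$. Then the $2P$ vectors $v_p$ are linearly independent modulo $W+N+\spn\{u\}$.
\end{lemma}

\begin{proof}
Suppose that $\sum_pf_pv_p$ lies in this space. Take first differences and discard the positions at which some $\chi_{k_i}$ jumps. At least $L=2(P+R+1)$ positions remain. Let $\Lambda$ consist of $L$ of them. On $\Lambda$, the sequence $\sum_pf_p(X^p-1)X^{pk}$ lies in the span of $R+1$ rational vectors. It is thus annihilated by a subspace $\mathcal U\subseteq\Q^\Lambda$ of dimension at least $L-R-1$.

The moment map $w\mapsto(\sum_{k\in\Lambda}w[k]k^l)_{0\le l<L}$ is invertible. Hence the index of the first nonzero moment takes at least $L-R-1$ values on $\mathcal U\setminus\{0\}$. At least $P$ of these values are even and at least $P$ are odd. Choose $w_1,\dots,w_{2P}\in\mathcal U$ with distinct indices $l_i$, half of them even and half odd. Substituting $X=e^x$ gives
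\[
G_{ip}:=\sum_{k\in\Lambda}w_i[k]X^{pk}=\beta_i(px)^{l_i}+O(x^{l_i+1}),\qquad\beta_i\ne0.
\]
The coefficient of $x^{\sum l_i}$ in $\det G$ is a nonzero multiple of $\det(p^{l_i})_{i,p}$. Replace the columns $p$ and $-p$ of this last matrix by their sum and difference. It splits into two $P\times P$ blocks of the form $(2p^{l_i})$, with $1\le p\le P$. Each block is invertible, because a nonzero real polynomial with at most $P$ terms has at most $P-1$ positive roots. Hence $\det G\ne0$, and all $f_p$ vanish.
\end{proof}

\noindent{\bf Algorithm 2} is Algorithm 1 with Step 3 replaced by $Z=V+W+Y$. In Step 5 the filters $\ell_p$ are indexed by $0<|p|\le P$, and $\ell_p(\xi)\cdot y$ estimates $\widehat g_p$. The algorithm is not given $R$, $S$ or any of the heights.

\begin{theorem}[Hybrid Reconstruction]\label{thm:unif}
Let $P\ge1$, $R,S\ge0$, $A\ge2$ and
\[
K\ge2(P+R)+S+3.
\]
Fix any real numbers $h_1,\dots,h_R,e_1,\dots,e_S$, and draw $T$ uniformly from $[\tau/(2K),\tau/K]$. With probability at least $1-2^{-K}$, the following holds for all $\tau$-periodic trigonometric polynomials $g$ of degree at most $P$, all residues \eqref{eq:hybrid} with these heights, and all data \eqref{eq:data}. Algorithm 2 recovers $g$, up to a constant, with uniform error at most $A^{K^c}\sigma$, where $c$ is absolute. It runs in time polynomial in $K$, $\log A$ and $\log(1/\sigma)$.
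\end{theorem}

\begin{proof}
\emph{The good event.} Since $|\xi|=1$, we may take $B=1$. The integer polynomials that occur in the algorithm and in its analysis then have degree at most $K^{c_1}$ and norm at most $A^{K^{c_1}}$, for an absolute $c_1$ and for every $T$. Indeed, these bounds come from Cramer's rule and from the cutoff in Step 1, and they do not use \eqref{eq:dioph}.

Let $\mathcal P$ consist of all integer polynomials within these bounds, together with the real polynomials $z(X)\cdot(r-h_0\one)$. Here $z$ ranges over the vectors of such integer polynomials, and $r$ ranges over \eqref{eq:hybrid}. There are at most $(2A+1)^{KR}(K+1)^S$ choices of $r-h_0\one$. So $|\mathcal P|\le A^{K^c}$, and $\mathcal P$ does not depend on $T$.

Now $\xi=e^{\jmath\pi x}$ with $x$ uniform on $[1/K,2/K]$. Apply Lemma~\ref{lem:small}(i) on $[0,1]$ with $\nu=2^{-K}/(K|\mathcal P|)$. With probability at least $1-2^{-K}$, every $q=\sum_lq_lX^l\in\mathcal P$ satisfies
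\begin{equation}\label{eq:event}
\max_l|q_l|\preceq|q(\xi)|,
\end{equation}
with absolute constants. On this event, \eqref{eq:event} bounds all denominators from below. The proofs of Lemmas~\ref{lem:tame} and~\ref{lem:lattice} apply with \eqref{eq:event} in place of \eqref{eq:dioph}, as does the time bound.

\emph{The filters exist.} Let $u\in Z\cap\Q^K$. Since $Z\subseteq Y^\star$, we can write $u=f+u'$ with $f\in V$ and $u'\in W+N$. Lemma~\ref{lem:unif} forces $f=0$. Thus $W\subseteq U\subseteq W+N$, and \eqref{eq:filter} is solvable by the same lemma.

\emph{The filters remove the residue.} Let $z$ belong to the computed basis of $Z^\perp$. It annihilates $Y$, so $z(\xi)\cdot y\preceq\sigma$. It annihilates $V+W$, so $z(\xi)\cdot\gamma=0$. Therefore $z(\xi)\cdot r\preceq\sigma$. Since $z\cdot\one=0$, the polynomial $z(X)\cdot r=\sum_l(z_l\cdot r)X^l$ belongs to $\mathcal P$. By \eqref{eq:event}, $z_l\cdot r\preceq\sigma$ for every $l$.

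As $z$ runs over the basis, the vectors $z_l$ span $U^\perp$. Each $\ell_p$ is thus a combination of them with tame coefficients, and $\ell_p(\xi)\cdot r\preceq\sigma$. Finally,
\[
\ell_p(\xi)\cdot y-\widehat g_p=\ell_p(\xi)\cdot(\eta-r)\preceq\sigma.\qedhere
\]
\end{proof}

The theorem applies to any fixed folded waveform with finitely many folds on $[0,\tau)$, because its heights do not depend on how it is sampled. With $R=1$, an unknown threshold and $S$ non-ideal folds call for $2P+S+5$ samples, however many ideal folds occur. With $R=0$, a waveform with $M$ arbitrary folds is recovered from $2P+M+3$ samples, which halves the cost per fold of Theorem~\ref{thm:FP}. Both statements hold with probability at least $1-2^{-K}$ over $T$.

\section{Limits on Samples and Precision}

The following bounds hold for any sampling instants and any recovery method, efficient or not.

\begin{theorem}\label{thm:lower}
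Consider the signal space of Model C or Model P, sampled at arbitrary instants $t_0,\dots,t_{K-1}$.
\begin{enumerate}
\item[(i)] If $K\le n+2R$, then some non-constant signal and the zero signal produce the same noiseless samples, under residues with at most $R$ jumps each.
\item[(ii)] For every $K$, every method has a worst-case uniform error of at least $(2A+1)^R\sigma$ over all signals, all $r\in\mathcal R(R,A)$ and all $\|\eta\|_\infty\le\sigma$. This holds even if additive constants are ignored.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Modulo constants, the signal space has dimension $n$. So there is a non-constant $g$ for which the first $\min(n,K)-1$ increments of $\gamma$ vanish. At most $2R$ increments remain. Assign up to $R$ of them to $r$, and assign the others, with opposite sign, to $r'$. Choose $r[0]=\gamma[0]$ and $r'[0]=0$. Then $\gamma-r=0-r'$. Scaling brings these samples into the output range.

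(ii) Put $G=(2A+1)^R\sigma$ and $h_i=2\sigma(2A+1)^{i-1}$ for $1\le i\le R$. The combinations of these heights with integer coefficients in $[-A,A]$ are all the multiples of $2\sigma$ in $[-G+\sigma,G-\sigma]$. Choose $g$ with $\sup g-\inf g=2G$, and let $h_0$ be the midpoint of its range. Then some $r\in\mathcal R(R,A)$ satisfies $\|\gamma-r\|_\infty\le\sigma$. The observation $y=0$ is therefore consistent with both $g$ and $-g$. Their uniform distance modulo constants is $2G$, so any estimate is at distance at least $G$ from one of them.
\end{proof}

Part (i) shows that the number of samples in Theorem~\ref{thm:main} is exactly optimal. Part (ii) shows that at least $R\log_2(2A+1)$ bits of precision are lost on $\mathcal R(R,A)$. Our algorithm loses at most $CK^c\log_2A$ bits. The dependence on $A$ is thus of the right order, while the power of $K$ is not optimized.

\section{Conclusions and Take-Home Message}

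For finite cardinal series on generic uniform grids, and for trigonometric polynomials on suitable grids close to uniform, the number of samples needed to undo non-ideal folding is $n+2R+1$. It is set by the rational rank of the fold heights, and it is attained in polynomial time without knowledge of the heights. At a given rank, additional folds cost precision, at a logarithmic rate, and no further samples. Three questions remain open.
\begin{itemize}
\item How close can an efficient algorithm come to the noise amplification $(2A+1)^R$ if it is given a constant factor more samples? Progress here is a prerequisite for use with hardware.
\item For periodic signals on a uniform grid, is there a polynomial-time algorithm that uses $O(P+R)$ samples and allows the heights to depend on the grid?
\item Our clocks avoid algebraic coincidences, so the commensurate grid $KT=\tau$ of \cite{BKP} is not covered. What is the corresponding theory over cyclotomic fields?
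\end{itemize}

\end{document}
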